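\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\PP{{\mathcal P}}
\def\MM{{\mathcal M}}
\def\KK{{\mathcal K}}
\def\CC{{\mathcal C}}
\def\la{\langle}
\def\ra{\rangle}
\def\ox{\bar x}
\def\oz{\bar z}
\def\ol{\bar\lambda}
\def\lm{\lambda}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\al{\alpha}
\def\gph{\operatorname{gph}}
\def\spn{\operatorname{span}}
\def\pf{\noindent{\it Proof}\ \ }
\def\qed{\hfill$\Box$\medskip}

\begin{document}
\title{Second-Order Analysis of Moment Cones and Nonnegative Polynomials with Applications to Stability and Continuous Minimax}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
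This paper develops second-order variational analysis for the cones of nonnegative polynomials in one variable and for their duals, the moment cones, which include the cones of positive semidefinite Hankel and Toeplitz matrices. We prove that these moment cones are $\CC^\infty$-cone reducible at every point, and that this fails in two or more variables once the degree is at least four. We then calculate exactly the second-order subdifferentials of both univariate cones at every complementary pair whose polynomial is not identically zero. This leads to necessary and sufficient conditions, stated in the problem data, for strong regularity and primal-dual full stability of local minimizers in programs over these cones. We also characterize primal-dual full stability in $\CC^\infty$-smooth continuous minimax problems with a one-dimensional index set and maximizers of arbitrary finite order. Neither strict complementarity nor the classical reduction ansatz is assumed.

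\medskip\noindent{\bf Keywords} variational analysis $\cdot$ moment cones $\cdot$ reducibility $\cdot$ second-order subdifferentials $\cdot$ full stability $\cdot$ continuous minimax

\medskip\noindent{\bf Mathematics Subject Classification} 49J52 $\cdot$ 90C31 $\cdot$ 90C34 $\cdot$ 44A60
\end{abstract}

\section{Introduction}

The subject of this paper is Lipschitzian stability in optimization problems that involve a continuum of inequalities. Our starting point is the work of Mordukhovich and Sarabi \cite{ms} on compositions with convex piecewise linear outer functions. They proved that such functions are {\em reducible}, identified the {\em second-order qualification condition} with {\em nondegeneracy}, and under this condition characterized {\em full stability} of local minimizers, in particular for a maximum of finitely many smooth functions. We ask what becomes of each of these statements when the maximum is taken over an interval, as in the continuous minimax problems of \cite{dm}. The orthant is then replaced by two mutually dual nonpolyhedral cones: the cone $\PP$ of {\em nonnegative polynomials} and the {\em moment cone} $\MM$.

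General stability criteria, expressed through generalized derivatives of the outer function, are available in \cite{lpr,mnr,br,mtw,go}. To apply them one has to calculate those derivatives. The second-order subdifferential is known for polyhedra \cite{dr}, the second-order cone \cite{os} and the semidefinite cone \cite{dsy}, and the corresponding explicit characterizations of strong regularity are those of \cite{rob,dr,bor,sun}. Although $\PP$ and $\MM$ have semidefinite descriptions \cite{nes}, the semidefinite theory does not settle their case. For instance, a constraint requiring a Hankel matrix to be positive semidefinite is degenerate whenever the corank is at least three. In semi-infinite programming, Lipschitzian stability under smooth perturbations is usually derived from the {\em reduction ansatz}, which requires all the maximizers to be nondegenerate and so returns to finitely many constraints; see \cite{hk,bs}. The curvature term created by a continuum of constraints was studied by Kawasaki \cite{kaw} in the context of optimality conditions.

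Our first result is that every univariate moment cone is {\em $\CC^\infty$-cone reducible} at each of its points. The reduction mapping comes from the classical continued fraction algorithm for the moment problem \cite{akh}. The algorithm is old, but we have not seen this consequence of it. We also show that the moment cone of degree $2e\ge2$ in $N$ variables is reducible at every point only if $N=1$ or $e=1$.

The central result is an {\em exact formula for the second-order subdifferentials} of $\PP$ and $\MM$ at all complementary pairs with a nonzero polynomial. Zeros may have any multiplicity and may carry no mass. The formula shows that the equivalence between second-order qualification and nondegeneracy survives for $\MM$ and fails for $\PP$. At an interior zero of order $2k$ the normal cone to $\PP$ involves only the value at that point, whereas the qualification condition involves the derivatives of orders $0,\ldots,k-1$.

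We use the formula to characterize strong regularity and primal-dual full stability of local minimizers over arbitrary products of univariate moment cones, cones of nonnegative polynomials and polyhedra. The preparation theorem then carries the characterization of primal-dual full stability over to {\em constrained continuous minimax problems} with $\CC^\infty$ data, a one-dimensional index set and maximizers of finite order.

Section~2 collects the definitions and the known results that we use. Section~3 treats reducibility, and Section~4 contains the second-order calculations. Sections~5 and~6 deal with conic programs and minimax problems, respectively. Our notation follows \cite{rw,m06}. We abbreviate the second-order qualification condition by SOQC, the strong second-order sufficient condition by SSOSC, Robinson's constraint qualification by RCQ, and Karush--Kuhn--Tucker by KKT.

\section{Basic Definitions and Preliminaries}

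The {\em regular normal cone} $\widehat N(\ox;\Omega)$ to a closed set $\Omega$ is the polar of its tangent cone at $\ox$. The {\em limiting normal cone} $N(\ox;\Omega)$ consists of all limits of regular normals at points $x\to\ox$ of $\Omega$, and it has closed graph. For a closed convex set $K$ we write $N_K$ for the normal cone mapping and $\delta_K$ for the indicator function. The {\em second-order subdifferential} of $\delta_K$ at $(\oz,\ol)\in\gph N_K$ is
\[
\partial^2\delta_K(\oz,\ol)(q):=\big\{\eta:\ (\eta,-q)\in N((\oz,\ol);\gph N_K)\big\}.
\]
Its elements satisfy $\la\eta,q\ra\ge0$ by \cite[Theorem~2.1]{pr}. Two objects derived from it govern stability:
\begin{equation}\label{Ssig}
S_K:=\partial^2\delta_K(\oz,\ol)(0),\qquad\sigma_K(q):=\inf\big\{\la\eta,q\ra:\ \eta\in\partial^2\delta_K(\oz,\ol)(q)\big\}.
\end{equation}
If $K$ is a polyhedron with tangent cone $T_K(\oz)$, then $S_K=\spn N_K(\oz)$ and $\sigma_K$ is the indicator function of $\spn(T_K(\oz)\cap\ol^\perp)$, the infimum being attained at $\eta=0$; see \cite{dr} and \cite[Sections~3 and~4]{ms}.

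Following \cite{bs}, we call $K$ {\em $\CC^j$-cone reducible} at $\oz$ if $K=h^{-1}(C)$ near $\oz$, where $C$ is a pointed closed convex cone and $h$ is a $\CC^j$-smooth mapping with $h(\oz)=0$ and $\nabla h(\oz)$ surjective. In this case $N_K(z)=\nabla h(z)^*N_C(h(z))$ for $z$ near $\oz$, and the range of $\nabla h(\oz)^*$ is $\spn N_K(\oz)$. For any $\CC^2$-smooth $h$ with surjective derivative and $\ol=\nabla h(\oz)^*\zeta$, the chain rule of \cite[Theorem~1.127]{m06} reads
\begin{equation}\label{chain}
\partial^2(\delta_C\circ h)(\oz,\ol)(q)=\nabla^2\la\zeta,h\ra(\oz)q+\nabla h(\oz)^*\partial^2\delta_C(h(\oz),\zeta)(\nabla h(\oz)q).
\end{equation}

Let $T$ be a compact interval $[a,b]$ with $a<b$, the half-line $\R_+$, or the line $\R$; in the last case the degree $d$ is even. Denote by $\PP=\PP_d(T)$ the cone of polynomials of degree at most $d$ that are nonnegative on $T$, and by $\MM=\MM_d(T)$ its dual cone. A polynomial is identified with its coefficient vector, and a functional $y$ with its moments $y_j=\la y,t^j\ra$, $0\le j\le d$. Both cones are closed and pointed and have nonempty interior.

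We need the following classical facts \cite{kn}. A polynomial that is nonnegative on $\R$ has the form $A^2+B^2$, and one that is nonnegative on $\R_+$ has the form $A^2+tB^2$. Consequently
\begin{equation}\label{hankel}
\MM_d(\R)=\{y:\ (y_{i+j})\succeq0\},\qquad\MM_d(\R_+)=\{y:\ (y_{i+j})\succeq0,\ (y_{i+j+1})\succeq0\},
\end{equation}
where the Hankel matrices are the largest ones that can be formed from $y_0,\ldots,y_d$. Every element of $\MM_d([a,b])$ is represented by a nonnegative measure on $[a,b]$. A fractional linear substitution makes $\MM_d([a,b])$ linearly isomorphic to $\MM_d(\R_+)$. The substitution $t=\tan(\vartheta/2)$ makes $\MM_d(\R)$ linearly isomorphic to the cone of positive semidefinite Hermitian Toeplitz matrices of order $d/2+1$.

Consider the {\em complementarity set} $\Gamma:=\{(p,y)\in\PP\times\MM:\ \la y,p\ra=0\}$. The definitions give
\begin{equation}\label{sym}
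\eta\in\partial^2\delta_\PP(p,-y)(q)\iff(\eta,q)\in N((p,y);\Gamma)\iff q\in\partial^2\delta_\MM(y,-p)(\eta),
\end{equation}
so a single calculation serves both cones.

Near a pair with $p\ne0$ it suffices to study $T=[a,b]$. Indeed, if $T=\R$, a fractional linear substitution arranges that $\deg p=d$, and then $\PP_d(\R)$ coincides near $p$ with $\PP_d([-R,R])$ for large $R$. So let $T=[a,b]$, $(p,y)\in\Gamma$ and $p\ne0$. Then $y$ is represented by a unique measure, which has masses $\mu_i\ge0$ at the zeros $t_i\in T$ of $p$. Zeros with $\mu_i>0$ are called {\em atoms}. At $t_i$ we use the local coordinate $s_i:=t-t_i$, except that $s_i:=b-t$ if $t_i=b$. Let $r_i$ be the multiplicity of $t_i$, and put
\begin{equation}\label{data}
k_i:=\Big\lceil\frac{r_i}2\Big\rceil,\qquad
\gamma_i:=\frac{\mu_i}2\lim_{t\to t_i}\frac{s_i^{2k_i}}{p(t)},\qquad
m_i:=\begin{cases}0&\text{if }\mu_i=0,\\1&\text{if }\mu_i>0,\ t_i\in\{a,b\},\\2&\text{if }\mu_i>0,\ a<t_i<b.\end{cases}
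\end{equation}
Interior zeros have even multiplicity, so $m_i\le r_i$. We have $m_i\le k_i$ unless $r_i=m_i=2$. Also, $\gamma_i>0$ exactly when $t_i$ is an atom of even multiplicity.

For a polynomial $f$ let $f_{ij}=\la e_{ij},f\ra$ be the coefficient of $s_i^j$ in its Taylor expansion at $t_i$. Since $\sum r_i\le d$, Hermite interpolation shows that the functionals $e_{ij}$ with $j<r_i$ are linearly independent. We say that $\eta$ is {\em carried by $p$} if $\eta=\sum_i\sum_{j<r_i}\eta_{ij}e_{ij}$. In this case we put $\eta_{ij}:=0$ for $j\ge r_i$ and use the same sum to apply $\eta$ to polynomials of any degree. When one zero is being discussed we drop the index $i$. For example, $\gamma=\mu/(2p_r)$ if $r$ is even.

\section{Reducibility of Moment Cones}

A Schur complement of a Hankel matrix is in general not a Hankel matrix, so the usual reduction of the semidefinite cone does not restrict to moment cones. The structure is restored by a triangular congruence that depends on the point.

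\begin{theorem}{\bf(reducibility of univariate moment cones).}\label{red}
Each cone $\MM_d(T)$ is $\CC^\infty$-cone reducible at each of its points, by means of a rational mapping. In particular, this holds for the cones of positive semidefinite Hankel and Hermitian Toeplitz matrices.
\end{theorem}
\pf It suffices to treat $T=\R$ and $T=\R_+$. We use induction on $d$, with the convention that $\MM_d(T)$ is the zero-dimensional space for $d<0$. At the origin the identity mapping is a reduction. If $\bar y\in\MM$ is nonzero and $\bar y_0=0$, then \eqref{hankel} gives $\bar y=(0,\ldots,0,\bar y_d)$ with $\bar y_d>0$. The reversal $y_j\mapsto y_{d-j}$ is an automorphism of $\MM$, induced by $t\mapsto1/t$. We may therefore assume that $\bar y_0>0$.

For $y_0>0$ put $f(s):=\sum_{j\le d}y_js^j$ and expand $g:=-1/f=\sum g_js^j$ as a power series. The mapping $y\mapsto(g_0,\ldots,g_d)$ is a rational diffeomorphism of $\{y_0>0\}$ onto $\{g_0<0\}$, whose inverse is given by the same rule. We have
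\begin{align*}
\sum_{i,j}y_{i+j}s^it^j&=\frac{sf(s)-tf(t)}{s-t}=f(s)f(t)\Big(\frac1{y_0}+st\sum_{i,j}g_{i+j+2}s^it^j\Big),\\
\sum_{i,j}y_{i+j+1}s^it^j&=\frac{f(s)-f(t)}{s-t}=f(s)f(t)\sum_{i,j}g_{i+j+1}s^it^j.
\end{align*}
Multiplication by $f$ acts on coefficients as an invertible lower triangular matrix. Hence the matrix $(y_{i+j})$ in \eqref{hankel} is congruent to the direct sum of $1/y_0$ and $(g_{i+j+2})$, and $(y_{i+j+1})$ is congruent to $(g_{i+j+1})$. For $y_0>0$ this gives
\[
y\in\MM_d(\R)\iff(g_2,\ldots,g_d)\in\MM_{d-2}(\R),\qquad y\in\MM_d(\R_+)\iff(g_1,\ldots,g_d)\in\MM_{d-1}(\R_+).
\]
Composing these submersions with the reductions supplied by the induction hypothesis completes the proof.\qed

If the Hankel matrix of $y\in\MM_d(\R)$ has corank $c\ge1$, the proof reduces the cone to $\MM_{2c-2}(\R)$. Nondegeneracy relative to the moment cone thus imposes $2c-1$ independence conditions. Semidefinite nondegeneracy imposes $c(c+1)/2$ of them and cannot hold for $c\ge3$. Theorem~\ref{red} makes the general theory of reducible constraints available here. For example, by \cite{masun} the Aubin property and strong regularity of KKT systems are equivalent for constraints in $\MM$ and for constraints in $\PP$.

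The restriction to one variable is essential. Let $\MM_{N,2e}$ be the dual of the cone of nonnegative polynomials on $\R^N$ of degree at most $2e$, where $e\ge1$.

\begin{theorem}{\bf(which moment cones are reducible).}\label{multi}
If $N=1$ or $e=1$, then $\MM_{N,2e}$ is $\CC^\infty$-cone reducible at every point. Otherwise it has a point at which it is not even $\CC^1$-cone reducible. The same is true for the dual of the cone of sums of squares.
\end{theorem}
\pf If $N=1$ or $e=1$, nonnegative polynomials are sums of squares. The first case is Theorem~\ref{red}, and the second is that of the semidefinite cone \cite[Example~3.140]{bs}.

For the negative part, let $K$ be a pointed closed convex cone with nonempty interior that is $\CC^1$-cone reducible everywhere. We claim that the dual of every face of $K^*$, taken in the span of that face, is $\CC^1$-cone reducible everywhere. An exposed face $K^*\cap y^\perp$ equals $\nabla h(y)^*C^*$, where $h$ reduces $K$ to $C$ at $y$, so its dual is isomorphic to $C$. Near $y$ the cone $K$ is diffeomorphic to $C\times\R^j$ for some $j$. Hence $C\times\R^j$ has a reduction $h'$ at $(z,0)$ for every small $z\in C$. The kernel of $\nabla h'(z,0)$ is the lineality space of the tangent cone and so contains $\{0\}\times\R^j$. Thus $h'(\cdot,0)$ reduces $C$ at $z$, and by homogeneity $C$ is reducible everywhere. Every proper face lies in a proper exposed face, so the claim follows by induction on the dimension.

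Now let $N,e\ge2$, put $\phi:=(1,x_1,x_1^2,x_2)$, and let $F$ be the cone of sums of squares of the polynomials $\la a,\phi\ra$, $a\in\R^4$. Suppose that $0\le p\le p'$ with $p'\in F$. Then $p$ is bounded by a multiple of $1+x_1^4+x_2^2$, which forces $p=A(x_1)+B(x_1)x_2+cx_2^2$ with $\deg A\le4$ and $\deg B\le2$. If $c=0$, then $B=0$; if $c>0$, we complete the square in $x_2$. What remains in either case is a nonnegative quartic in $x_1$, so $p\in F$. Therefore $F$ is a face both of the cone of nonnegative polynomials and of the cone of sums of squares.

The dual of $F$ is the nine-dimensional cone of positive semidefinite $4\times4$ matrices $Y$ with $Y_{13}=Y_{22}$. Its normal cone at $Y$ is generated by the polynomials $-\la a,\phi\ra^2$ with $Ya=0$. This normal cone has dimension five at $\bar Y={\rm diag}(0,0,0,1)$ and dimension at most three if ${\rm rank}\,Y\ge2$. If $h$ were a $\CC^1$ reduction at $\bar Y$, then $h^{-1}(0)$ would be a four-dimensional manifold of points with five-dimensional normal cones. It would therefore lie in $\{aa^*:\ a_1a_3=a_2^2\}$. This semialgebraic set has dimension three, a contradiction.\qed

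\section{Second-Order Subdifferentials and Second-Order Qualification}

The goal of this section is to calculate the normal cone in \eqref{sym}. We take $T=[a,b]$ and use the data \eqref{data}. Reducibility gives the regular normals.

\begin{lemma}{\bf(regular normals to the complementarity set).}\label{reg}
Let $(p,y)\in\Gamma$ with $p\ne0$. Then $(\eta,q)\in\widehat N((p,y);\Gamma)$ if and only if $\eta$ is carried by $p$ and the following holds at each zero of $p$:

{\bf(R1)} If $r=m$, then $q_0=0$ and $\eta_1=\gamma q_1$.

{\bf(R2)} If $r>m$, then $q_j=0$ for $j<m$, $\eta_j=0$ for $j>m$, $q_m\le0$ and $\eta_m\le0$. If $r=2m$, then in addition $\gamma q_m\le\eta_m$.
\end{lemma}
\pf Let $C$ be the tangent cone to $\MM$ at $y$, so that $C^*=\PP\cap y^\perp$, and let $\KK:=C\cap p^\perp$ be the critical cone. The elements of $C^*$ are the polynomials $\omega f$ with $\omega:=\prod s_i^{m_i}$ and $f\in\PP_{d-\deg\omega}(T)$. Hence $\xi\in\KK$ exactly when $f\mapsto\la\xi,\omega f\ra$ is represented by a nonnegative measure on the zeros of $p/\omega$. This means that
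\begin{equation}\label{crit}
\KK=\big\{\xi\text{ carried by }p:\ \xi_{ij}=0\text{ for }j>m_i\ \text{ and }\ \xi_{im_i}\ge0\ \text{ for all }i\big\}.
\end{equation}

By Theorem~\ref{red} there is a smooth local diffeomorphism $G$ with $G(y)=0$ and $\nabla G(y)=I$ that maps $\MM$ locally onto $C$. The substitution $z=G(y')$, $p'=\nabla G(y')^*\pi$ transforms $\Gamma$ near $(p,y)$ into
\[
\Gamma':=\{(\pi,z)\in C^*\times C:\ \la z,\pi\ra=0\}
\]
near $(p,0)$. Tangent vectors are related by $\dot y=\dot z$ and $\dot p=\dot\pi-\Lambda\dot z$, where $\Lambda:=-\nabla^2\la G,p\ra(y)$. The set $\Gamma'$ contains $C^*\times\{0\}$ and $\{p\}\times\KK$, whose tangent cones at $(p,0)$ are $\KK^*\times\{0\}$ and $\{0\}\times\KK$. Moreover, all tangents to $\Gamma'$ at $(p,0)$ lie in $\KK^*\times\KK$. Taking polars, we obtain
\begin{equation}\label{regabs}
(\eta,q)\in\widehat N((p,y);\Gamma)\iff-\eta\in\KK\ \text{ and }\ \la\xi,q-\Lambda\eta\ra\le0\ \text{ for all }\xi\in\KK.
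\end{equation}

To find $\Lambda$ on $\KK$, let $(p_\tau,y_\tau)$, $\tau\ge0$, be a smooth arc in $\Gamma$ starting at $(p,y)$, and let $(\pi_\tau,z_\tau)$ be its image in $\Gamma'$. For small $\tau>0$ the nonnegative function $\tau'\mapsto\la z_\tau,\pi_{\tau'}\ra$ vanishes at $\tau$, so $\la z_\tau,\dot\pi_\tau\ra=0$. Dividing by $\tau$ and letting $\tau\downarrow0$ gives $\la\dot z,\dot\pi\ra=0$ at $\tau=0$. Thus $\la\dot y,\Lambda\dot y\ra=-\la\dot y,\dot p\ra$.

Given $\xi\in\KK$, we construct such an arc by modifying, at each zero, the mass and the factor $s^r$ of $p$. The new mass is always $\mu+\tau\xi_0$.

$\bullet$ If $m=0$ or $r=1$, the mass stays at $s=0$ and the factor is unchanged.

$\bullet$ If $m=1<r$ or $m=r=2$, the mass moves to $s=\tau\xi_1/\mu$ and the factor becomes $(s-\tau\xi_1/\mu)^2s^{r-2}$.

$\bullet$ If $m=2<r$, the mass is split equally between the roots of $Q:=(s-\tau\xi_1/\mu)^2-\tau\xi_2/\mu$ and the factor becomes $Q^2s^{r-4}$.

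This arc lies in $\Gamma$ for small $\tau\ge0$, is polynomial in $\tau$, and has $\dot y=\xi$. The term of $\dot p$ that comes from one zero vanishes to full multiplicity at the other zeros. Its pairing with $\xi$ is $-2p_2\xi_1^2/\mu$ in the second case with $r=2$, is $-2p_4\xi_2^2/\mu$ in the third case with $r=4$, and is zero otherwise. Therefore
\[
\la\xi,\Lambda\xi\ra=\sum_{i:\,\gamma_i>0}\xi_{ik_i}^2/\gamma_i
\]
on $\KK$, and hence on $\spn\KK$. Inserting the associated bilinear form and \eqref{crit} into \eqref{regabs} gives (R1) and (R2).\qed

Under perturbation a multiple zero splits into a cluster of zeros whose masses and mutual distances may tend to zero at unrelated rates. The main theorem of this section shows that the limit of each cluster is described by one integer and one real number.

\begin{theorem}{\bf(second-order subdifferentials of moment cones and of nonnegative polynomials).}\label{main}
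Let $(p,y)\in\Gamma$ with $p\ne0$. The inclusions in \eqref{sym} hold if and only if $\eta$ is carried by $p$ and at each zero of $p$ there are an integer $l$ with $\min\{m,k\}\le l\le k$ and a number $c\ge0$ such that
\begin{equation}\label{stair}
q_j=0\ \text{ for }j<l,\qquad\eta_l=c\,q_l,\qquad\eta_j=0\ \text{ for }j>l,
\end{equation}
subject to the following restrictions:

{\bf(i)} If $l=k$, then $c\le\gamma$.

{\bf(ii)} If $r=m=2$, then $c=\gamma$.

{\bf(iii)} If $l=m$ and $q_m>0$, then either $c=0$, or $m=k$ and $c=\gamma$.
\end{theorem}
\pf {\em Necessity.} Let $(\eta^\nu,q^\nu)\to(\eta,q)$ be regular normals to $\Gamma$ at points $(p^\nu,y^\nu)\to(p,y)$. For large $\nu$ let $P_i^\nu$ be the monic polynomial in $s_i$ whose roots are the $r_i$ complex roots of $p^\nu$ near $t_i$. Then $P_i^\nu\to s_i^{r_i}$, and every zero of $p^\nu$ in $T$ is a root of some $P_i^\nu$. The polynomial $P_i^\nu$ is nonnegative on $\R$ if $t_i$ is interior, and for $s_i\ge0$ if $t_i$ is an endpoint.

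The functional $\eta^\nu$ annihilates the multiples of $\prod P_i^\nu$, so $\eta$ is carried by $p$. Let $\eta_i^\nu$ be the part of $\eta^\nu$ located near $t_i$, and let $\eta_i:=\sum_j\eta_{ij}e_{ij}$. For polynomials $f^\nu\to f$ of bounded degree we have
\begin{equation}\label{loc}
\la\eta_i^\nu,f^\nu\ra\to\la\eta_i,f\ra.
\end{equation}
Indeed, the left side equals $\la\eta^\nu,R^\nu\ra$, where $R^\nu$ is the polynomial of degree less than $\sum r_i$ that is congruent to $f^\nu$ modulo $P_i^\nu$ and to zero modulo the other factors. The $R^\nu$ converge because the limits of the factors are pairwise coprime. The same argument shows that the total mass of $y^\nu$ near $t_i$ tends to $\mu_i$.

Fix $i$ and drop it from the notation, except in $\eta_i$. Evaluate polynomials in the coordinate $s=s_i$. Index the zeros of $p^\nu$ near $t_i$ by $\al$, and denote their positions by $s_\al\to0$, their data by $\mu_\al,r_\al,k_\al,\gamma_\al$, and the corresponding parts of $\eta^\nu$ by $\eta_\al$.

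{\em Step 1.} By Lemma~\ref{reg}, $\la\eta_\al,q^\nu f\ra=A_\al f(s_\al)$ for every polynomial $f$, where $A_\al:=\la\eta_\al,q^\nu\ra\ge0$. By \eqref{loc} we have $\sum A_\al\to A:=\la\eta_i,q\ra\ge0$, and then $\la\eta_i,qf\ra=Af(0)$ for all $f$. Thus, if $q$ vanishes to finite order $l_0$, then $\eta_j=0$ for $j>l_0$ and $\eta_{l_0}q_{l_0}=A\ge0$.

{\em Step 2.} Apply the representations recalled in Section~2 to the monic polynomial $s^{2k-r}P^\nu$ of degree $2k$. On the line, rotate the two polynomials being squared so that the second has degree less than $k$. This gives a monic polynomial $\rho^\nu$ of degree $k$ with $(\rho^\nu)^2\le s^{2k-r}P^\nu$ on $T$. The inequality implies that $\rho^\nu\to s^k$ and that $\rho^\nu$ vanishes to order at least $k_\al$ at $s_\al$. If $b_\al$ is its Taylor coefficient of order $k_\al$ there, then
\[
\sum_\al\gamma_\al b_\al^2=\sum_\al\frac{\mu_\al}2\lim_{s\to s_\al}\frac{(\rho^\nu)^2}{p^\nu}\le\sum_\al\frac{\mu_\al}2\,\frac{s_\al^{2k-r}}{(p^\nu/P^\nu)(s_\al)}\longrightarrow\gamma.
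\]
By Lemma~\ref{reg}, $\eta_\al$ has no terms of order above $k_\al$, and its coefficient of order $k_\al$ has square at most $\gamma_\al A_\al$. The Cauchy--Schwarz inequality gives
\[
\la\eta_i^\nu,\rho^\nu f\ra^2\le\Big(\sum_\al A_\al\Big)\Big(\sum_\al\gamma_\al b_\al^2f(s_\al)^2\Big),
\]
and in the limit $\la\eta_i,s^kf\ra^2\le\gamma Af(0)^2$. Hence $\eta_j=0$ for $j>k$ and $\eta_k^2\le\gamma A$. Let $l$ be the smaller of $k$ and the order of vanishing of $q$. If $l<k$, Step~1 gives \eqref{stair} with $c\ge0$. If $l=k$, then $A=\eta_kq_k$, and $\eta_k^2\le\gamma\eta_kq_k$ gives \eqref{stair} with $0\le c\le\gamma$.

{\em Step 3.} Suppose that $\mu>0$. Then $y^\nu$ has atoms near $t_i$ and $q^\nu$ vanishes at them, so $q_0=0$. At every interior atom of $y^\nu$ we have
\begin{equation}\label{atom}
2\big\la\eta^\nu,\,p^\nu/(s-s_\al)\big\ra=\mu_\al\,(q^\nu)'(s_\al).
\end{equation}
For $r_\al=2$ this is (R1), and for $r_\al\ge4$ both sides vanish by (R2). If $t_i$ is interior, apply \eqref{atom} to the heaviest atom near $t_i$. Along a subsequence we get $2\la\eta,p/s\ra=\mu'q_1$, where $\mu'\ge\mu/k$, and $\mu'=\mu$ if $r=2$. For $r=2$ this says that $\eta_1=\gamma q_1$, which is (ii). For $r\ge4$ the left side vanishes because $r-1>k$, and so $q_1=0$. In all cases $l\ge\min\{m,k\}$.

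{\em Step 4.} Suppose that $l=m$ and $q_m>0$. Then $q^\nu$ has at most $m$ zeros near $t_i$, so $y^\nu$ has at most $m$ atoms there. Along a subsequence one of two alternatives holds.

In the first, there is no atom ($m=0$), or the only atom is the endpoint ($m=1$), or there is a single interior atom $s_\al$ ($m=2$). Put $\omega^\nu:=1$, $s$ or $(s-s_\al)^2$, respectively. The polynomial $\omega^\nu p^\nu/P^\nu$ belongs to $\PP\cap(y^\nu)^\perp$, so its pairing with $\eta^\nu$ is nonpositive by \eqref{regabs}. In the limit $p_r\eta_m\le0$, and therefore $c=0$.

In the second, $m\in\{1,2\}$ and there are $m$ interior atoms. Let $\pi^\nu$ be the monic polynomial with simple roots at these atoms. Then
\[
2\la\eta^\nu,p^\nu/\pi^\nu\ra=\sum_\al\mu_\al\,(q^\nu/\pi^\nu)(s_\al).
\]
For $m=1$ this is \eqref{atom}. For $m=2$ it follows by subtracting the two identities \eqref{atom} and dividing by the difference of the positions. In the limit $2\la\eta,p/s^m\ra=\mu q_m>0$. Here $r\ge2m$, and $\eta_j=0$ for $j>m$. This forces $r=2m$ and $\eta_m=\gamma q_m$, which proves (iii).

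\smallskip
{\em Sufficiency.} Let $(\eta,q)$ satisfy the conditions of the theorem. Call a zero {\em plain} if it satisfies (R1) or (R2), or if $r>m$ and \eqref{stair} holds with $l=m$ and $c=0$. For $\ve>0$ put $U_j:=(s^2+\ve)^{j/2}$ at an interior zero, where $j$ will be even, and $U_j:=(s+\ve)^j$ at an endpoint.

{\em Step 5.} Assume first that all zeros are plain. At each zero that violates the conditions of Lemma~\ref{reg}, replace the factor $s^r$ of $p$ by $s^mU_{r-m}$. This gives $p_\ve\to p$ with $(p_\ve,y)\in\Gamma$. Such a zero disappears if $m=0$ and satisfies (R1) if $m=1$. If $m=2$, its new constant $\gamma_\ve$ tends to infinity, and we achieve (R1) by changing $q_1$ from $0$ to $\eta_1/\gamma_\ve$. By Hermite interpolation this can be done by a change of $q$ that tends to zero and preserves the other coefficients $q_{ij}$, $j<r_i$. At the remaining zeros $\gamma$ changes by a factor tending to one, and we multiply $\eta_k$ by that factor. We obtain regular normals converging to $(\eta,q)$.

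{\em Step 6.} In general, a zero that is not plain has $l>m$, or else $l=k$ and $c=\gamma$. Since the normal cone is closed, we may increase $c$ slightly where the restrictions allow it, and so assume that each such zero falls under one of the three cases below. Put
\[
\rho:=s^{n_0}\prod_{j=1}^{l-n_0}(s-j\ve),
\]
replace the factor $s^r$ of $p$ by $\rho^2U$, and call the resulting polynomial $p_\ve$. Put $\beta_j:=\rho'(j\ve)^2/p_\ve''(j\ve)$, so that $\beta_j=(1+o(1))/(2p_rU(j\ve))$. Choose $n_0$, $U$ and masses $\theta_j>0$ at the points $j\ve$ as follows.

$\bullet$ If $l=k$ and $c=\gamma$, take $n_0=2k-r$ and $U=s^{-n_0}$. Give each root of $\rho$ the mass $(\mu+\ve)/k$.

$\bullet$ If $m<l=k$ and $0<c<\gamma$, take $n_0=m$ and $U=1$. Divide the mass $\mu c/\gamma$ equally among the points $j\ve$, and leave the rest of $\mu$ at $s=0$.

$\bullet$ If $m<l<k$ and $c>0$, take $n_0=m$ and $U=U_{r-2l}$. Leave the mass $\mu$ at $s=0$, and put $\theta_j:=c/((l-m)\beta_j)$, which tends to zero.

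We obtain pairs $(p_\ve,y_\ve)\in\Gamma$ converging to $(p,y)$, and in each case $\sum\theta_j\beta_j\to c$. Let $q_\ve$ arise from $q$ by replacing the factor $s^l$ by $\rho$ at every modified zero. At a modified zero replace $\eta_i$ by the functional
\[
\la\eta_{i,\ve},f\ra:=\la\chi_\ve,f\ra+\sum_j\theta_j\frac{q_\ve'(j\ve)}{p_\ve''(j\ve)}f'(j\ve).
\]
Here $\chi_\ve$ is the unique combination of the $l$ Hermite interpolation functionals at the roots of $\rho$ for which $\la\eta_{i,\ve},s^j\ra=\eta_j$ when $j<l$. Divide an arbitrary polynomial as $f=R+\rho g$ with $\deg R<l$. Then
\[
\la\eta_{i,\ve},f\ra=\sum_{j<l}\eta_jR_j+\sum_j\theta_j\beta_j\,(q_\ve/\rho)(j\ve)\,g(j\ve)\longrightarrow\sum_{j<l}\eta_jf_j+cq_lf_l=\la\eta_i,f\ra.
\]

The new zeros $j\ve$ satisfy (R1). If $n_0>0$, the zero at $s=0$ is plain: it is an atom whose index $m$ equals $n_0$, the polynomial $q_\ve$ vanishes there to order at least $n_0$, and $\eta_{i,\ve}$ has there only terms of order below $n_0$. At the unmodified zeros, $\gamma$ and the first nonzero Taylor coefficient of $q$ change by factors tending to one. These zeros remain plain after $\eta_k$ is multiplied by a factor tending to one. Step~5 now shows that we have limiting normals at $(p_\ve,y_\ve)$ converging to $(\eta,q)$. Since the limiting normal cone has closed graph, the proof is complete.\qed

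We can now evaluate the objects \eqref{Ssig}, and this can be done also for $p=0$.

\begin{corollary}{\bf(second-order qualification and curvature terms).}\label{cor}
Let $(p,y)\in\Gamma$. Consider $S_\PP,\sigma_\PP$ at $(p,-y)$ and $S_\MM,\sigma_\MM$ at $(y,-p)$. Then $S_\MM=\spn N_\MM(y)$, and the infima in \eqref{Ssig} are attained when finite. Moreover:

{\bf(i)} If $p\ne0$, then $S_\MM=\{q:\ q_{ij}=0\text{ for }j<m_i\}$ and $S_\PP=\spn\{e_{ij}:\ j<k_i\}$. Furthermore,
\begin{align*}
\sigma_\PP(q)&=\sum_{i:\,r_i=m_i=2}\mu_i\frac{q'(t_i)^2}{p''(t_i)}&&\text{if }\ q_{ij}=0\text{ for all }j<\min\{m_i,k_i\},\\
\sigma_\MM(\eta)&=\sum_{i:\,\gamma_i>0}\frac{\eta_{ik_i}^2}{\gamma_i}&&\text{if }\ \eta\in S_\PP+\spn\{e_{ik_i}:\ \gamma_i>0\},
\end{align*}
and both functions equal $\infty$ elsewhere.

{\bf(ii)} If $p=0$, then $S_\PP$ is the whole space, $\sigma_\MM=0$, and $\sigma_\PP$ is the indicator function of $S_\MM$.
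\end{corollary}
\pf In (i), the formulas for $S_\MM$ and $S_\PP$ follow from Theorem~\ref{main} with $\eta=0$ and $q=0$, respectively. The subspace $S_\MM$ consists of the multiples of $\prod s_i^{m_i}$, and this is the span of $\PP\cap y^\perp=-N_\MM(y)$.

Each zero contributes $cq_l^2$ to $\la\eta,q\ra$. For given $q$ this contribution is minimized by $l=m$ and $c=0$, unless $r=m=2$, in which case $c=\gamma$. For given $\eta$ with $\eta_k\ne0$ it equals $\eta_k^2/c$ with $0<c\le\gamma$. In all cases its minimum for given $\eta$ is attained with $l=k$ and $c=\gamma$, and Hermite interpolation supplies the required $q$.

In (ii), the chain rule \eqref{chain} with $\zeta=0$ shows that $q\in\spn N_\MM(y)$ for every normal $(\eta,q)$. Approximating $(0,y)$ by pairs $(0,y')$ with $y'$ interior to $\MM$ shows that all pairs $(\eta,0)$ are normals. If $\PP\cap y^\perp$ contains some $p'\ne0$, approximating by $(\ve p',y)$ and using (i) shows that all pairs $(0,q)$ with $q\in\spn N_\MM(y)$ are normals. Since $\la\eta,q\ra\ge0$ for all normals, the assertions follow.\qed

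The proof of (ii) applies to $T=\R$ as well. For a constraint $\Phi(x)\in K$, the SOQC of \cite{mr} reads $S_K\cap\ker\nabla\Phi(\ox)^*=\{0\}$, while nondegeneracy is the same condition with $\spn N_K(\Phi(\ox))$ in place of $S_K$. The two conditions thus coincide for $K=\MM$, as they do in the piecewise linear case \cite{ms}. For $K=\PP$ and $p\ne0$ we have $\spn N_\PP(p)=\spn\{e_{i0}\}$, so they differ as soon as $p$ has a zero of multiplicity at least three. By \eqref{chain}, the cone $\PP$ is not $\CC^2$-cone reducible at such a point.

\section{Full Stability in Moment and Polynomial Conic Programs}

Consider the problem
\begin{equation}\label{P}
\text{minimize }\ \ph_0(x)\ \text{ subject to }\ \Phi(x)\in K:=K_1\times\cdots\times K_J,\qquad x\in\R^n,
\end{equation}
where $\ph_0$ and $\Phi$ are $\CC^2$-smooth and each $K_j$ is a convex polyhedron, a cone $\MM_d(T)$ or a cone $\PP_d(T)$. Put $L(x,\lm):=\ph_0(x)+\la\lm,\Phi(x)\ra$. Fix a KKT pair $(\ox,\ol)$, that is, $\nabla_xL(\ox,\ol)=0$ and $\ol\in N_K(\oz)$ with $\oz:=\Phi(\ox)$. Write $H:=\nabla^2_{xx}L(\ox,\ol)$ and $B:=\nabla\Phi(\ox)$.

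By the product rule for normal cones, $S:=S_K$ is the product of the subspaces $S_{K_j}$, and $\sigma:=\sigma_K$ is the sum of the functions $\sigma_{K_j}$. These are given explicitly in Section~2 and Corollary~\ref{cor}. In particular, $N_K(\oz)\subset S$, and $\sigma$ is a nonnegative quadratic form on a subspace and equals $\infty$ elsewhere.

\begin{definition}{\bf(SOQC and SSOSC).} The {\sc SOQC} holds at $(\ox,\ol)$ if $S\cap\ker B^*=\{0\}$. The {\sc SSOSC} holds at $(\ox,\ol)$ if $\la u,Hu\ra+\sigma(Bu)>0$ for all $u\ne0$.
\end{definition}

A {\em parameterization} of \eqref{P} consists of $\CC^2$-smooth functions $\ph_0(x,w)$ and $\Phi(x,w)$, with a finite-dimensional parameter $w$, that reduce to the data of \eqref{P} at $w=0$. It is {\em ample} if $\nabla_w\Phi(\ox,0)$ is surjective, as is the case for $\Phi(x)+w$. Put $f(x,w):=\ph_0(x,w)+\delta_K(\Phi(x,w))$. Following \cite{lpr}, $\ox$ is {\em fully stable} if for some $\varrho>0$ the mapping
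\[
M(w,v):=\operatorname{argmin}\big\{f(x,w)-\la v,x\ra:\ \|x-\ox\|\le\varrho\big\}
\]
is single-valued and Lipschitz continuous around $(0,0)$ with $M(0,0)=\ox$, and the optimal value is also Lipschitz continuous there. As in \cite{br}, $\ox$ is {\em primal-dual fully stable} if in addition the Lagrange multiplier at $M(w,v)$ is unique and Lipschitz continuous in $(w,v)$.

The pair $(\ox,\ol)$ is {\em strongly regular} if the solution mapping of $\nabla_xL(x,\lm)=v$, $\lm\in N_K(\Phi(x)+w)$ has a single-valued Lipschitz continuous localization at $(w,v)=(0,0)$ for $(\ox,\ol)$. The KKT system of every parameterization then has such a localization; see \cite{rob} and \cite[Theorem~5.13]{bs}.

We also use the following consequence of full stability. Under RCQ, that is, $N_K(\oz)\cap\ker B^*=\{0\}$, the function $f$ is parametrically continuously prox-regular and satisfies the basic constraint qualification of \cite{lpr}. Full stability then implies {\em uniform second-order growth} \cite{mrs,mnr}: there are $\kappa>0$ and a neighborhood $U$ of $\ox$ such that
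\begin{equation}\label{growth}
f(x',w)\ge f(x,w)+\la v,x'-x\ra+\frac\kappa2\|x'-x\|^2
\end{equation}
whenever $x,x'\in U$, $(w,v)$ is small, and $v\in\partial_xf(x,w)$.

Let $\Pi$ be the Euclidean projection onto $K$, and put $\bar a:=\oz+\ol$. Let $\mathcal D$ be the set of limits of quotients $(z'-z,\lm'-\lm)/\tau$, where $\tau\downarrow0$ and both $(z,\lm)$ and $(z',\lm')$ tend to $(\oz,\ol)$ in $\gph N_K$. The next lemma transfers our calculations to $\mathcal D$ and to Clarke's generalized Jacobian $\partial\Pi(\bar a)$ by standard arguments.

\begin{lemma}{\bf(secants and generalized Jacobians).}\label{sec}
If $\eta\in\partial^2\delta_K(\oz,\ol)(q)$, then $(q,\eta)\in\mathcal D$. If $(q,\eta)\in\mathcal D$, then $q\in\partial\Pi(\bar a)(q+\eta)$. If $q\in\partial\Pi(\bar a)(q+\eta)$, then $\la\eta,q\ra\ge\sigma(q)$, and $q=0$ implies $\eta\in S$.
\end{lemma}
\pf Put $\xi:=q+\eta$. Since $\gph\Pi=\{(z+\lm,z):\ \lm\in N_K(z)\}$, scalarization of the coderivative of the Lipschitz mapping $\Pi$ gives
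\begin{equation}\label{scal}
\eta\in\partial^2\delta_K(\oz,\ol)(q)\iff-q\in\partial\la-\xi,\Pi\ra(\bar a),
\end{equation}
with the limiting subdifferential on the right. Also, $(q,\eta)\in\mathcal D$ exactly when $q$ is a limit of quotients $(\Pi(a+\tau\xi)-\Pi(a))/\tau$ with $a\to\bar a$ and $\tau\downarrow0$.

We have $\Pi=\nabla\Theta$ for a convex function $\Theta$. The smooth functions $(\Theta(a)-\Theta(a+\tau\xi))/\tau$ converge uniformly to $\la-\xi,\Pi(a)\ra$ as $\tau\downarrow0$. By \cite[Corollary~8.47]{rw}, every subgradient of the limit at $\bar a$ is a limit of their gradients at points tending to $\bar a$. This proves the first assertion. The second follows from the mean value theorem \cite[Proposition~2.6.5]{cl}.

For the third, write $q$ as a convex combination, with positive weights, of vectors $q_j=A_j\xi$, where each $A_j$ is a limit of Jacobians of $\Pi$. These matrices are symmetric, so \eqref{scal} gives $\xi-q_j\in\partial^2\delta_K(\oz,\ol)(q_j)$. Hence $\sigma(q_j)+\|q_j\|^2\le\la\xi,q_j\ra$. Averaging and using convexity, we get $\sigma(q)\le\la\eta,q\ra$. If $q=0$, averaging shows that all $q_j$ vanish, so $\eta=\xi\in S$.\qed

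The KKT system of \eqref{P} is equivalent to the equation $F(x,a)=0$, where
\[
F(x,a):=\big(\nabla_xL(x,a-\Pi(a)),\ \Pi(a)-\Phi(x)\big).
\]
The following theorem has the form of Sun's result \cite{sun} for semidefinite programs. Its proof draws on the scheme of that paper, on the use of augmented Lagrangians in \cite{roc}, and on the use of secants in \cite{br}. What is new is that the conditions in (a) are explicit for $\PP$ and $\MM$.

\begin{theorem}{\bf(characterizations of stability for moment and polynomial constraints).}\label{stab}
For a KKT pair $(\ox,\ol)$ of \eqref{P} the following are equivalent:

{\bf(a)} The SOQC and the SSOSC hold.

{\bf(b)} The point $\ox$ is a local minimizer, and all matrices in Clarke's Jacobian $\partial F(\ox,\bar a)$ are nonsingular.

{\bf(c)} The point $\ox$ is a local minimizer, and $(\ox,\ol)$ is strongly regular.

{\bf(d)} The point $\ox$ is primal-dual fully stable for every parameterization.

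{\bf(e)} The point $\ox$ is primal-dual fully stable for some ample parameterization.

{\bf(f)} The SOQC holds, and $\ox$ is fully stable for some ample parameterization.

\noindent If every $K_j$ is a polyhedron or a moment cone, the word ``ample'' can be omitted in {\rm(f)}.
\end{theorem}
\pf (a)$\Rightarrow$(b). Each element of $\partial F(\ox,\bar a)$ maps $(u,\xi)$ to $(Hu+B^*\eta,\ q-Bu)$, where $q=A\xi$ and $\eta=\xi-q$ for some $A\in\partial\Pi(\bar a)$. If this vector vanishes, Lemma~\ref{sec} gives $0=\la u,Hu\ra+\la\eta,q\ra\ge\la u,Hu\ra+\sigma(Bu)$. Hence $u=0$ and $q=0$. Then $\eta\in S\cap\ker B^*$, so $\xi=0$.

To prove minimality, take $\ve>0$ and put
\[
z(x):=\Pi(\Phi(x)+\ve\ol),\qquad\lm(x):=\ol+\frac{\Phi(x)-z(x)}\ve,\qquad\psi(x):=\ph_0(x)+\frac\ve2\big(\|\lm(x)\|^2-\|\ol\|^2\big).
\]
Then $\lm(x)\in N_K(z(x))$ and $\nabla\psi(x)=\nabla_xL(x,\lm(x))$. Also, $\psi\le\ph_0$ on the feasible set, with equality at $\ox$. It is enough to show that for some $\ve$ we have $\la\nabla\psi(x),x-\ox\ra>0$ for all $x\ne\ox$ near $\ox$.

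If this fails for $\ve$, passing to the limit in difference quotients gives a unit vector $u$ and $(q,\eta)\in\mathcal D$ with $q+\ve\eta=Bu$ and $\la u,Hu\ra+\la\eta,Bu\ra\le0$. By Lemma~\ref{sec},
\[
\la u,Hu\ra+\sigma(q)+\|Bu-q\|^2/\ve\le0.
\]
Since $\sigma$ is nonnegative and lower semicontinuous, letting $\ve\downarrow0$ contradicts the SSOSC.

(b)$\Rightarrow$(c). The equation $F(x,a)=(v,w)$ is the canonically perturbed KKT system, so Clarke's inverse function theorem \cite[Theorem~7.1.1]{cl} applies.

(c)$\Rightarrow$(d). The multiplier set at $\ox$ is convex and has $\ol$ as an isolated point. It therefore equals $\{\ol\}$, and RCQ holds. Consequently, the multipliers at stationary points $x\to\ox$ of the problems with $(w,v)\to(0,0)$ converge to $\ol$. By strong regularity, for small $(w,v)$ there is exactly one stationary point near $\ox$, it has exactly one multiplier, and both are Lipschitz continuous in $(w,v)$.

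In particular $\ox$ is an isolated stationary point, so it is the unique minimizer of \eqref{P} on a small ball. By RCQ the perturbed problems have feasible points tending to $\ox$. Their minimizers on that ball therefore exist and tend to $\ox$, and so they are the stationary points just found. The optimal value $\ph_0(M(w,v),w)-\la v,M(w,v)\ra$ is then Lipschitz continuous as well.

The implication (d)$\Rightarrow$(e) is immediate. Assume now (e) or (f). In both cases RCQ holds, and hence so does \eqref{growth}. Thus $M(w,v)$ is the only stationary point near $\ox$ for small $(w,v)$. By ampleness and the implicit function theorem there is a $\CC^2$ mapping $W$ with
\[
\Phi(x,W(x,z))=z\quad\text{and}\quad W(x,\Phi(x))=0\quad\text{for }(x,z)\text{ near }(\ox,\oz).
\]
Take $u$ and $\eta\in\partial^2\delta_K(\oz,\ol)(Bu)$. By Lemma~\ref{sec} choose sequences $(z,\lm)$, $(z',\lm')$ and $\tau$ that realize $(Bu,\eta)\in\mathcal D$. Put $x':=\ox+\tau u$, $w:=W(\ox,z)$ and $w':=W(x',z')$. Let $v$ and $v'$ be the $x$-gradients of the parametric Lagrangian at $(\ox,w,\lm)$ and $(x',w',\lm')$. Then $\ox=M(w,v)$ and $x'=M(w',v')$, with multipliers $\lm$ and $\lm'$, and
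\begin{equation}\label{incr}
w'-w=o(\tau),\qquad v'-v=\tau(Hu+B^*\eta)+o(\tau).
\end{equation}

(e)$\Rightarrow$(f). Take $u=0$ and $\eta\in S\cap\ker B^*$. By \eqref{incr} and the Lipschitz continuity of the multiplier, $\lm'-\lm=o(\tau)$. Hence $\eta=0$.

(f)$\Rightarrow$(a). By \eqref{incr}, $x'':=M(w,v')=\ox+\tau u+o(\tau)$. Adding the inequalities \eqref{growth} at $\ox$ and at $x''$ gives $\la v'-v,x''-\ox\ra\ge\kappa\|x''-\ox\|^2$. Dividing by $\tau^2$, we get $\la u,Hu\ra+\la\eta,Bu\ra\ge\kappa\|u\|^2$ in the limit. Minimizing over $\eta$ yields the SSOSC.

Finally, let every $K_j$ be a polyhedron or a moment cone, and assume the SOQC and full stability for an arbitrary parameterization. By Theorem~\ref{red}, $K$ has a smooth reduction $h$ at $\oz$, and the SOQC says that $h\circ\Phi$ has a surjective derivative. Applying \eqref{chain} to $h$ and to $h\circ\Phi$ shows that the second-order subdifferential of $f(\cdot,0)$ at $(\ox,0)$ is $u\mapsto Hu+B^*\partial^2\delta_K(\oz,\ol)(Bu)$. Full stability includes tilt stability, so this mapping is positive definite by \cite[Theorem~1.3]{pr}. Since the infimum defining $\sigma$ is attained when finite, the SSOSC follows.\qed

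For the polyhedral, second-order and semidefinite cones, the SSOSC is imposed on the span of the critical cone. For moment cones that subspace is too small. Consider minimizing $y_4+y_0^2-y_1^2$ over $\MM_4([-1,1])$ at the minimizer $y=0$. Here $p=t^4$, the critical cone is the ray through $(1,0,0,0,0)$, and the Hessian is positive on its span. However, $\sigma_\MM$ vanishes also at $(0,1,0,0,0)$, where the Hessian is negative. By Theorem~\ref{stab} the minimizer is not even tilt stable.

\section{Full Stability in Constrained Continuous Minimax Problems}

We now turn to the problem
\begin{equation}\label{mm}
\text{minimize }\ \max_{t\in T}\ph(x,t)\ \text{ subject to }\ \Upsilon(x)\in Z,
\end{equation}
where $T\subset\R$ is a finite union of disjoint compact intervals of positive length, $Z$ is a convex polyhedron, and $\ph$ and $\Upsilon$ are $\CC^\infty$-smooth. The dependence on $t$ need not be polynomial. Parameterizations are $\CC^\infty$-smooth families $\ph(x,w,t)$ and $\Upsilon(x,w)$, and full stability is defined as in Section~5.

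Let $\ox$ be feasible. Assume that $\max_T\ph(\ox,\cdot)-\ph(\ox,\cdot)$ vanishes to {\em finite order} $r_i$ at each maximizer $t_i$. Then there are finitely many maximizers. The assumption holds, for example, if $\ph(\ox,\cdot)$ is analytic and nonconstant on each interval. A {\em multiplier} at $\ox$ consists of a probability measure $\mu$ with masses $\mu_i$ at the points $t_i$ and a vector $\zeta\in N_Z(\Upsilon(\ox))$ such that
\[
\nabla\ell(\ox)=0\quad\text{for}\quad\ell(x):=\sum_i\mu_i\ph(x,t_i)+\la\zeta,\Upsilon(x)\ra.
\]
Multipliers of the perturbed problems are defined likewise, with $\nabla\ell=v$. We call $\ox$ {\em primal-dual fully stable} if it is fully stable, the multiplier at $M(w,v)$ is unique for small $(w,v)$, and $\zeta$ and each integral $\int\chi\,d\mu$ with $\chi\in\CC^\infty(\R)$ are Lipschitz continuous around $(w,v)=(0,0)$.

Fix a multiplier at $\ox$. Let $I_2$ and $I_4$ consist of the indices of interior maximizers with $\mu_i>0$ for which $r_i=2$ and $r_i\ge4$, respectively.

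\begin{definition}{\bf(minimax SOQC and SSOSC).} The {\sc minimax SOQC} holds if the relations
\begin{equation}\label{mmq}
\sum_i\ \sum_{0\le j<r_i/2}\al_{ij}\,\partial_t^j\nabla_x\ph(\ox,t_i)+\nabla\Upsilon(\ox)^*\beta=0,\qquad\sum_i\al_{i0}=0,\qquad\beta\in\spn N_Z(\Upsilon(\ox))
\end{equation}
imply that $\beta=0$ and all $\al_{ij}=0$. The {\sc minimax SSOSC} holds if
\begin{equation}\label{mms}
\la u,\nabla^2\ell(\ox)u\ra-\sum_{i\in I_2}\mu_i\frac{\la\partial_t\nabla_x\ph(\ox,t_i),u\ra^2}{\partial_t^2\ph(\ox,t_i)}>0
\end{equation}
for every $u\ne0$ such that $\nabla\Upsilon(\ox)u\in\spn(T_Z(\Upsilon(\ox))\cap\zeta^\perp)$ and
\[
\la\nabla_x\ph(\ox,t_i),u\ra=0\ \text{ if }\mu_i>0,\qquad\la\partial_t\nabla_x\ph(\ox,t_i),u\ra=0\ \text{ if }i\in I_4.
\]
\end{definition}

\begin{theorem}{\bf(characterization of stable solutions to continuous minimax problems).}\label{minimax}
Let $\ox$ be a feasible point of \eqref{mm} with a multiplier $(\mu,\zeta)$, and let all maximizers of $\ph(\ox,\cdot)$ have finite order. Then the following assertions hold:

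{\bf(i)} The point $\ox$ is primal-dual fully stable for every $\CC^\infty$ parameterization if and only if the minimax SOQC and the minimax SSOSC hold.

{\bf(ii)} Under the minimax SOQC, the point $\ox$ is fully stable for every $\CC^\infty$ parameterization if and only if the minimax SSOSC holds.
\end{theorem}
\pf Fix a parameterization and pass to the epigraphical problem in $X=(x,x_0)$: minimize $x_0$ subject to $\Upsilon(x,w)\in Z$ and $g(X,w,t):=x_0-\ph(x,w,t)\ge0$ for all $t\in T$. Its reference point is $\bar X:=(\ox,\max_T\ph(\ox,\cdot))$. A small tilt $(v,v_0)$ of this problem amounts to the tilt $v/(1-v_0)$ of \eqref{mm}, with multipliers scaled by $1-v_0$. The maximum function is locally Lipschitz continuous, and the ball in the definition of full stability may be replaced by any smaller neighborhood. Hence each of the two stability properties holds for the epigraphical problem exactly when it holds for \eqref{mm}.

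Use the local coordinates $s_i$ of Section~2. The Malgrange preparation theorem \cite[Chapter~IV]{gg} gives a factorization
\[
g(X,w,t)=E_i(X,w,s_i)\,P_i(X,w)(s_i)\quad\text{near }(\bar X,0,t_i),
\]
where $E_i>0$ is smooth, $P_i$ is a monic polynomial of degree $r_i$ with smooth coefficients, and $P_i(\bar X,0)=s_i^{r_i}$. Put $T_i:=[-1,1]$ if $t_i$ is interior and $T_i:=[0,1]$ otherwise. All roots of $P_i$ are close to zero, so near $(\bar X,0)$ the semi-infinite constraint is equivalent to
\[
P_i(X,w)\in\PP_{r_i}(T_i)\quad\text{for all }i.
\]
We thus have a problem of the form \eqref{P}.

{\em Multipliers.} At the zeros of $P_i$ we have $\nabla_Xg=E_i\nabla_XP_i$. Hence the multipliers $-y_i$ of the new problem correspond bijectively to the measures $\mu$ by the rule $y_i=E_i\mu$ near $t_i$. For smooth $\chi$, the Malgrange division theorem gives $\chi/E_i=Q_iP_i+R_i[\chi]$, where $R_i[\chi]$ is a polynomial of degree less than $r_i$ with coefficients smooth in $(X,w)$. Therefore
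\[
\int\chi\,d\mu=\sum_i\la y_i,R_i[\chi]\ra,\qquad\la y_i,P_i\ra=0.
\]
Let $\chi_i$ be a smooth function equal to one near $t_i$ and to zero near the other maximizers. The polynomials $R_i[\chi_is_i^j]$, $j<r_i$, and $P_i$ form a smoothly varying basis of the polynomials of degree at most $r_i$. It follows that, along a Lipschitz continuous solution mapping, the $y_i$ are Lipschitz continuous exactly when all the integrals are. So the two notions of primal-dual full stability agree.

{\em The two conditions.} Denote by dots the derivatives at $(\bar X,0)$ in a direction $(u,u_0)$. Then $\dot g=E_i\dot P_i+\dot E_is_i^{r_i}$. Thus the Taylor coefficients of orders below $r_i$ of $\dot g$ and of $\dot P_i$ are related by an invertible triangular transformation. By Corollary~\ref{cor}, the SOQC of the new problem is the minimax SOQC; the equation $\sum\al_{i0}=0$ in \eqref{mmq} comes from the variable $x_0$.

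Similarly, the curvature term of the new problem is finite exactly when $\nabla\Upsilon(\ox)u$ lies in the span of the critical cone of $Z$, $\dot g(t_i)=0$ for $\mu_i>0$, and $\partial_t\dot g(t_i)=0$ for $i\in I_4$. Since $\nabla\ell(\ox)=0$, these conditions force $u_0=0$ and describe the subspace in \eqref{mms}. On this subspace $\dot P_i(0)=0$ whenever $\mu_i>0$, and so $\ddot g(t_i)=E_i\ddot P_i(0)$, with $E_i$ evaluated at the reference point. The Hessian term is therefore $\la u,\nabla^2\ell(\ox)u\ra$. For $i\in I_2$ we have $\partial_t^2g=2E_i$ at the reference point, and the contribution to $\sigma$ is
\[
\mu_iE_i\,\frac{\dot P_i'(0)^2}2=\mu_i\frac{(\partial_t\dot g(t_i))^2}{\partial_t^2g(\bar X,0,t_i)}.
\]
Hence the SSOSC of the new problem is \eqref{mms}. The ``if'' parts of (i) and (ii) now follow from (a)$\Rightarrow$(d) in Theorem~\ref{stab}.

For the ``only if'' parts, use the parameterization $\Upsilon(x)+w_0$ and $\ph(x,t)-\sum_i\chi_i(t)w_i(s_i)$, where $w_i$ ranges over the polynomials of degree less than $r_i$. The derivative of $P_i$ with respect to $w_i$ maps onto this space of polynomials. Multiply each $P_i$ by $1+w_i'$ with a further scalar parameter $w_i'$. This leaves the feasible sets unchanged, rescales the multipliers smoothly, and makes the parameterization ample. It remains to apply (e)$\Rightarrow$(a) and (f)$\Rightarrow$(a) in Theorem~\ref{stab}.\qed

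A finite maximum $\max_i\ph_i(x)$ is the case where $\ph=\ph_i(x)-s_i$ on the $i$th interval, with $t_i$ its left endpoint. Then all $r_i=1$, and our conditions become the nondegeneracy condition and the SSOSC for finite minimax problems with polyhedral constraints studied in \cite[Section~5]{ms}. For nondegenerate interior maximizers they become the conditions obtained from the reduction ansatz.

The terms with $j\ge1$ in \eqref{mmq} cannot simply be dropped, even if only the primal solution is of interest. Take $T=[-1,1]$, $x\in\R$ and
\[
\ph(x,w,t)=\tfrac12x^2-(t^2-w_1)^2+(w_2x+w_3)t.
\]
At $w=0$ the objective is $x^2/2$, the only maximizer $t=0$ has order four, and \eqref{mms} holds. The minimax SOQC fails only because $\partial_t\nabla_x\ph=0$. For small $w_1,w_2>0$ the objective is strictly convex, and its subdifferential at $x=-w_3/w_2$ is $x+w_2[-\sqrt{w_1},\sqrt{w_1}]$. Hence the minimizer equals $-w_3/w_2$ whenever $|w_3|\le w_2^2\sqrt{w_1}$. It is not Lipschitz continuous around $w=0$.

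\section{Conclusions}

Univariate moment cones share with convex piecewise linear functions the properties that make second-order analysis explicit: they are smoothly reducible, and second-order qualification for them is nondegeneracy. The cones of nonnegative polynomials lose both properties at zeros of multiplicity three or more, yet duality makes their second-order subdifferentials computable. This gives exact stability criteria for programs over both cones, and for smooth minimax problems over intervals with maximizers of finite order.

At pairs with $p=0$ we calculated only the two objects needed for stability, and not the whole second-order subdifferential. Matrix-valued polynomials and multidimensional index sets are not treated here. Theorem~\ref{multi} shows that the latter cannot in general be handled through reducibility.

\end{document}
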